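# Set Learning Can Be Confidently Wrong: A Noise Threshold of Order $1/C$ for One or Two Odd Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Odd-$k$-out learning (OKO) fits a classifier to the summed logits of a set of examples and then uses it on single examples. It was proposed as a way to obtain accurate and calibrated models. We study how far this can be guaranteed for the population minimizer of the hard OKO loss, with unrestricted logits, a finite input space, and $C$ balanced classes. For every fixed $k\ge1$ and every sequence $\beta_C$ with $C\beta_C\to\infty$, we construct problems with Bayes error at most $\beta_C$ on which OKO fails completely as $C\to\infty$. The minimizer solves the set task almost perfectly, yet its classification error and its expected calibration error on single examples both tend to one. Conversely, for $k=1$, and for $k=2$ with $C\ge4$, both errors are $O(\sqrt{C\beta})$ on every problem with Bayes error $\beta$. With one or two odd classes, the worst case therefore passes from zero to one at a Bayes error of order $1/C$.

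## 1 Introduction

A classifier trained with cross-entropy on single examples has a simple guarantee: with unlimited data and capacity, it outputs the true class probabilities. With limited data it is often overconfident (Guo et al., 2017). Muttenthaler et al. (2024) address this with *odd-$k$-out* learning (OKO). A training set holds two examples from one class and one example from each of $k$ other classes. The model's logits are summed over the set, and the target is the class that occurs twice. At test time the model sees one example at a time.

OKO improves accuracy and calibration in their experiments, which mostly use $k=1$. Their Theorem 1 supports this with a problem that has two classes and three inputs. There, the population minimizer assigns a confidence of only about $2/3$ to rare inputs whose labels are deterministic. This suggests that OKO errs on the side of caution. However, the loss only sees sums, and a sum can be right when its terms are wrong.

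We therefore ask: can the caution seen in that example be extended to a general guarantee, at least when the classes barely overlap?

**Contributions.** *For the population minimizer of the hard OKO loss, the answer depends on how the Bayes error compares with $1/C$, where $C$ is the number of classes.*

**Lower bound.** **First**, for every fixed $k\ge1$ and large $C$, we construct a balanced problem on which the minimizer gives almost all of its probability to a wrong class on almost every test example (Theorem 1). **Second**, the Bayes error of this problem need only exceed $1/C$ by a factor that tends to infinity, however slowly.

**Upper bound.** **Third**, for $k=1$, and for $k=2$ with $C\ge4$, every minimizer has classification and calibration error $O(\sqrt{C\beta})$, where $\beta$ is the Bayes error (Theorem 2). For these $k$, the order of the noise level in our construction cannot be lowered.

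## 2 Related Work

The closest work is Muttenthaler et al. (2024). Besides the example above, they analyze the OKO risk of models whose logits depend only on the class, and they introduce a measure of excess confidence that we also use. Like them, we exploit symmetry under relabeling to reduce a model to a few numbers. Their analysis does not bound the error of the minimizer on general problems.

The consistency of surrogate losses on single examples is well understood (Bartlett et al., 2006; Tewari & Bartlett, 2007). That theory minimizes the risk separately at each input, which is impossible when logits are summed across inputs. Measuring the limiting error of an inconsistent rule against the Bayes error goes back to Cover & Hart (1967).

Long & Servedio (2010) showed that a little label noise can defeat convex potential minimization over linear classifiers. We borrow their idea of building a problem from groups of examples that each pull the minimizer in a chosen direction. Chidambaram et al. (2022) construct datasets on which Mixup misclassifies training points. These failures rely on a restricted model class or on the geometry of the inputs, whereas ours uses neither.

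Zhang et al. (2020) study when likelihood methods can learn from labels attached to sets. Shiku et al. (2024) observe that summing confidences can produce the correct majority label from incorrect instance predictions. Their observation shows that bad solutions exist. Our construction forces the unique optimum to be one.

## 3 Method

**Notation.** A *problem* consists of distributions $P_1,\dots,P_C$ on a finite input space $\mathcal X$. A test example has a uniform label $Y\in[C]$ and an input $X\sim P_Y$. The Bayes error is $\beta=\min_h\Pr(h(X)\ne Y)$. A model is any function $f:\mathcal X\to\mathbb R^C$. We write $\sigma(a)=1/(1+e^{-a})$. Implied constants depend only on $k$.

**OKO objective.** Let $C\ge k+1$. Draw a uniform *pair class* $y$ and set $y_1=y_2=y$. Draw the *odd classes* $y_3,\dots,y_{k+2}$ uniformly without replacement from $[C]\setminus\{y\}$. Then draw the *members* $x_i\sim P_{y_i}$ independently. The set logits, the hard loss, and the risk are
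$$z=\sum_{i=1}^{k+2}f(x_i),\qquad \ell=-\log\operatorname{softmax}(z)_y,\qquad \mathcal R(f)=\mathbb E[\ell].$$
This is the population setting of Theorem 1 of Muttenthaler et al. (2024). Their experiments add a second head that predicts the odd class. When the functions are unrestricted, that head does not affect the first.

**Accuracy and calibration.** At test time the model outputs $\hat p=\operatorname{softmax}(f(X))$. It predicts $\hat Y\in\arg\max_y\hat p_y$ with confidence $\hat c=\max_y\hat p_y$. We measure
$$\operatorname{err}(f)=\Pr(\hat Y\ne Y),\qquad \operatorname{ECE}(f)=\mathbb E\big|\Pr(\hat Y=Y\mid\hat c)-\hat c\big|.$$
We also use the average relative cross-entropy $\operatorname{RC}(f)=\mathbb E[-\log\hat p_Y-H(\hat p)]$, where $H$ is the entropy. It vanishes for perfectly calibrated models (Muttenthaler et al., 2024, Lemma 2).

## 4 Properties of OKO with Many Classes

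**OKO can be confidently wrong on almost every input.** We begin with the mechanism. Suppose that an input gives class $y$ the logit $-2s_y/(k+2)$, plus a bonus $s_y$ if the input could belong to $y$. In a set, class $y$ then has logit $0$ if two members support it and $-s_y$ if only one does. The sum thus finds the pair class for any large scales $s_y$. A single input, however, gives a class that it supports the logit $ks_y/(k+2)$. At test time, a class with a large scale can beat a far more likely class with a small scale.

Our problem uses a little noise to force the scales apart. Let $w=w(C)\to\infty$ with $w\le\log C$, and set
$$L=80,\qquad M=\lfloor C/w\rfloor,\qquad N=C-(L+1)M,\qquad \delta=w^3/C,\qquad \alpha=w^4/C.$$
There are $N$ *row classes* $c\in[N]$ and $(L+1)M$ *chain classes* $(m,i)$, with $m\in[M]$ and $0\le i\le L$. The inputs are *grid points* $g_{c,m}$, with row $c$ and column $m$, and *chain points* $o_{m,i}$, with column $m$.

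With probability $C^{-2}$, a draw from any class is *stray*, meaning uniform on all inputs. This only serves to guarantee a unique minimizer. Every other draw is *clean* or *noisy* according to Table 1.

| Class | Clean draw | Noisy draw | Noise rate |
|---|---|---|---|
| $c$ | uniform grid point in row $c$ | uniform grid point | $\delta$ |
| $(m,i)$, $i<L$ | $o_{m,i}$ | $o_{m,i+1}$ | $\alpha$ |
| $(m,L)$ | $o_{m,L}$ | uniform grid point in column $m$ | $\alpha$ |

*Table 1: The problem for Theorem 1.*

The row classes make up almost all of the data, and their noise keeps their scale small. The one-directional noise in a chain makes the scale grow at every link. The last class of the chain then takes over its whole column of the grid. We prove the following theorem in Appx. B.

**Theorem 1.** *Fix $k\ge1$. For all sufficiently large $C$, the problem above has Bayes error $O(w^3/C)$. Its OKO risk has a minimizer $f^*$, unique up to adding a constant to the logits of each input, and $\mathcal R(f^*)=O(w^3/C)$. On every grid point $g_{c,m}$, the model $f^*$ gives probability at least $1-C^{-1/4}$ to class $(m,L)$ and at most $C^{-3}$ to each row class. Consequently,*
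$$\operatorname{err}(f^*)\ge1-O(1/w),\qquad \operatorname{ECE}(f^*)\ge1-O(1/w),\qquad \operatorname{RC}(f^*)\ge\log C.$$

The training loss gives no warning of this failure, since it tends to zero. Temperature scaling cannot restore the accuracy, since it leaves $\hat Y$ unchanged.

The odd members are the cause. For $k=0$, the posterior of $y$ given the pair is proportional to $P_y(x_1)P_y(x_2)$. The minimizer is then $f(x)_y=\log P_y(x)$, which is Bayes optimal and perfectly calibrated.

**One or two odd classes tolerate noise below $1/C$.** The next theorem, proved in Appx. C, shows that the construction needs as much noise as it uses. It makes no assumption on how the noise is spread over the classes.

**Theorem 2.** *Let $k=1$ and $C\ge2$, or let $k=2$ and $C\ge4$. On every problem with Bayes error $\beta$, every minimizer $f$ of $\mathcal R$ satisfies*
$$\operatorname{err}(f)=O\big(\sqrt{C\beta}\big),\qquad \operatorname{ECE}(f)=O\big(\sqrt{C\beta}\big).$$
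*The same bounds hold for the limit superior along every minimizing sequence.*

Let $W_k(C,\beta)$ be the supremum of $\operatorname{err}(f)$ over all minimizers of $\mathcal R$ on $C$-class problems with Bayes error at most $\beta$. Applying Theorem 1 with $w=\min\{\log C,(C\beta_C)^{1/4}\}$ gives the threshold.

**Corollary 1.** *Let $k\in\{1,2\}$. As $C\to\infty$,*
$$W_k(C,\beta_C)\to\begin{cases}0&\text{if }C\beta_C\to0,\\ 1&\text{if }C\beta_C\to\infty.\end{cases}$$
*The same holds with ECE in place of the error. The second limit holds for every fixed $k\ge1$.*

**Three odd classes behave differently.** For $k\ge3$, the statement of Theorem 2 about minimizing sequences is false even when $\beta=0$. Let class $j$ always emit input $j$, write $e_j$ for the standard basis vectors, and set
$$f(1)=e_1+2e_2,\qquad f(2)=(10k+3)e_2,\qquad f(j)=e_j-20e_2\quad(j\ge3).$$
If $y=2$, then $z_2\ge6$. If $y\ne2$, then $z_y=2$ and $z_2\le27-10k<0$. All remaining set logits are at most $1$. Hence $\mathcal R(\tau f)\to0$ as $\tau\to\infty$, although input $1$ is always misclassified.

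## 5 Conclusion

The population minimizer of the hard OKO loss has no nontrivial worst-case guarantee of accuracy or calibration once the Bayes error is much larger than $1/C$. For one or two odd classes, it does have such a guarantee when the Bayes error is much smaller than $1/C$.

Theorem 1 is asymptotic and its constants are very large. It does not describe the benchmarks with 10 or 100 classes on which OKO performs well, and it does not cover the soft OKO loss. We have also not determined whether Theorem 2 extends to exact minimizers for $k\ge3$, or whether its square root is optimal.

## A Background

**Lemma 1.** *If $P_y(x)>0$ for all $x$ and $y$, then $\mathcal R$ has a unique minimizer among models whose logits sum to zero at each input. This minimizer is invariant under every joint permutation of inputs and classes that preserves the problem.*

*Proof.* The risk is a positive combination of nonnegative convex terms. For each $x$, these include $-\log\operatorname{softmax}((k+2)f(x))_y$ for every $y$. A positive combination of the latter is strictly convex and coercive in $f(x)$ on the zero-sum hyperplane. This gives existence and uniqueness, and uniqueness gives invariance. ∎

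We also use the inequalities
$$\mathbb E[\hat c]-\Pr(\hat Y=Y)\le\operatorname{ECE}(f)\le\mathbb E[1-\hat p_Y],\qquad \operatorname{err}(f)\le2\,\mathbb E[1-\hat p_Y].\tag{1}$$
The first is Jensen's inequality. The second follows from Jensen's inequality and $|\mathbf 1[\hat Y=Y]-\hat c|\le1-\hat p_Y$. The third holds because a mistake implies $\hat p_Y\le1/2$.

## B Proof of Theorem 1

We first sort the training sets into types. We then build a model whose risk is close to a lower bound $\mathcal R_0$. The minimizer must be at least as close, and this constrains its logits. Throughout, $C$ is sufficiently large.

### B.1 Types of sets

Consider a set without stray draws. Each odd member is a *unit*. The pair is one unit if $y$ is a chain class and two units if $y$ is a row class. Every unit lies in a single column.

The number of *repeats* is the number of units minus the number of distinct columns. A *row clash* occurs if the row of a noisy grid point equals the pair class or the row of another grid point in the set.

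Call a set *exceptional* if it has a stray draw, a row clash, at least two repeats, or both a repeat and a noisy draw. Every other set has exactly one of the following types.

- **(a)** There is no repeat, $y$ is a row class, and both pair members are noisy.
- **(b)** There is no repeat, $y$ is a row class, and exactly one pair member is noisy.
- **(c)** There is no repeat, and the pair is $(o_{m,i},o_{m,i})$ for some $m$ and some $i\ge1$.
- **(d)** There is no repeat, and the set is not of type (a), (b), or (c).
- **(e)** There is exactly one repeat, and all draws are clean.

In all five types the grid points have distinct rows, except that a clean pair from a row class shares its row.

**Lemma 2.** *Type (e) has probability $O(1/M)$. Exceptional sets have probability $O(w^5/C^2)$.*

*Proof.* A stray draw occurs with probability $O(C^{-2})$. Given that there is none, generate the set in three stages.

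First reveal the classes and columns, one unit at a time. Given the earlier units, the next one falls in a specified column with probability at most $1/M+(L+1)/(C-k)=O(1/M)$. So at least one repeat occurs with probability $O(1/M)$, and at least two with probability $O(1/M^2)$.

Next decide which draws are noisy. Given the first stage, each is noisy independently with probability at most $\alpha$. Finally, draw the rows of the noisy grid points, which are independent and uniform on $[N]$.

The exceptional probability is therefore $O(C^{-2}+\alpha/N+M^{-2}+\alpha/M)=O(w^5/C^2)$. ∎

Sets of types (b) and (c) are ambiguous, and we now account for the loss they cause. For a set of type (b), let $n$ be its number of grid points.

For type (c), let a *configuration* $\omega$ record $m$, $i$, and the classes and draws of the odd members. Since there is no repeat, the odd classes lie outside chain $m$. Hence, for some $\pi_\omega$, the configuration occurs with label $(m,i)$ with probability $(1-\alpha)^2\pi_\omega$ and with label $(m,i-1)$ with probability $\alpha^2\pi_\omega$.

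Put $\xi_\omega=z_{(m,i-1)}-z_{(m,i)}$. Dropping all other classes from the softmax only lowers the loss. So for any model, $\omega$ contributes at least $\pi_\omega\varphi(\xi_\omega)$ to the risk, where
$$\varphi(\xi)=\alpha^2\log(1+e^{-\xi})+(1-\alpha)^2\log(1+e^{\xi}).$$
Let $\lambda=\log\frac{1-\alpha}{\alpha}\in(0,\log C]$. The function $\varphi$ is minimized at $-2\lambda$, and
$$\varphi(\xi)\ge-\alpha^2\xi,\qquad \varphi(-2\lambda)\le\alpha^2(2\lambda+2).\tag{2}$$
Define
$$\mathcal R_0=\mathbb E[\log n;\text{ type (b)}]+\varphi(-2\lambda)\sum_\omega\pi_\omega,\qquad F=14\,\delta^2\log C.$$

### B.2 A comparison model

**Lemma 3.** *There is a model $f^\circ$ with $\mathcal R(f^\circ)\le\mathcal R_0+F$.*

*Proof.* Let $\Lambda=4\log C$. Give every row class the scale $3\Lambda$, and give class $(m,i)$ the scale $s_i=3^{i+2}\Lambda$. Write $s(u)$ for the scale of a class $u$. Define bonuses by
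$$\begin{aligned}S(g_{c,m})_c&=3\Lambda,& S(g_{c,m})_{(m,L)}&=s_L-\Lambda,\\ S(o_{m,i})_{(m,j)}&=s_i\quad(j\ge i),& S(o_{m,i})_{(m,i-1)}&=s_{i-1}-\lambda\quad(i\ge1),\end{aligned}$$
with all other bonuses zero. Then $0\le S(x)_u\le s(u)$, and
$$S(x)_u\le s(u)-\lambda\quad\text{unless }x\text{ is a possible clean draw of class }u.\tag{3}$$
Let $f^\circ(x)_u=S(x)_u-2s(u)/(k+2)$, so that
$$z_u=\sum_{i=1}^{k+2}S(x_i)_u-2s(u).$$
Say that $x$ *touches* $u$ if $S(x)_u>0$. A class touched by at most one member has $z_u\le-s(u)\le-3\Lambda$. We bound the loss for each type.

**Type (a).** No member touches $y$, so $z_y=-6\Lambda$. Every class is touched at most once. Thus $\ell\le3\Lambda+\log C=13\log C$. This type has probability at most $\delta^2$.

**Type (b).** The rows of the $n$ grid points have logit $-3\Lambda$, and $y$ is one of them. Every other class has logit at most $-6\Lambda$. Thus $\ell\le\log n+Ce^{-3\Lambda}$.

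**Type (c).** Here $z_{(m,i)}=0$ and $z_{(m,i-1)}=-2\lambda$, so $\xi_\omega=-2\lambda$. For $j>i$ we have $z_{(m,j)}=2s_i-2s_j\le-3\Lambda$, and the remaining classes are touched at most once. The loss therefore exceeds the two-class loss by at most $Ce^{-3\Lambda}$.

**Type (d).** There are five possible pairs.

| Pair | $y$ | $z_y$ |
|---|---|---|
| two clean points of row $c$ | $c$ | $0$ |
| $o_{m,0},\,o_{m,0}$ | $(m,0)$ | $0$ |
| $o_{m,i},\,o_{m,i+1}$ | $(m,i)$ | $-\lambda$ |
| $o_{m,L},\,g_{c,m}$ | $(m,L)$ | $-\Lambda$ |
| $g_{c,m},\,g_{c',m}$ | $(m,L)$ | $-2\Lambda$ |

Classes other than $y$ are touched twice only in the second and third cases. They are the classes $(m,j)$ later in the chain than $y$, and their logits are at most $s_0-s_1\le-3\Lambda$. So in every case $z_y\ge-2\Lambda$ and all other logits are at most $-3\Lambda$. Thus $\ell\le Ce^{-\Lambda}=C^{-3}$.

**Type (e).** The pair is clean, so $z_y\ge0$. A class $u\ne y$ that is touched at least twice is a chain class, in the repeated column or in the column of a chain pair. There are at most $2(L+1)$ such classes. We claim that each has $z_u\le z_y-\lambda$.

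Suppose $u$ is touched exactly twice. At most one member was drawn from $u$, and all draws are clean, so (3) gives $z_u\le-\lambda$.

Otherwise $u$ is touched three times. Then the pair is $(o_{m,i},o_{m,i})$, a third member $x\ne o_{m,i}$ lies in column $m$, and $u=(m,j)$ with $j>i$ or $j=i-1$. If $j>i$, then $z_u\le2s_i-s_j\le-s_i\le-\lambda$. If $j=i-1$, then
$$z_u-z_y=-2\lambda+S(x)_{(m,i-1)}-S(x)_{(m,i)}\le-2\lambda.$$
Indeed, the two bonuses are equal when $x=o_{m,l}$ with $l<i$, and otherwise the first is zero. This proves the claim.

Hence $\ell\le2(L+1)e^{-\lambda}+Ce^{-3\Lambda}=O(\alpha)$. By Lemma 2, type (e) contributes $O(\alpha/M)=O(w^5/C^2)$ to the risk.

**Exceptional sets.** All logits are $O(\log C)$ in absolute value, so these sets contribute $O(w^5C^{-2}\log C)$.

Adding the contributions and using $\delta^2=w^6/C^2$ gives
$$\mathcal R(f^\circ)\le\mathcal R_0+\big(13+O(1/w)\big)\delta^2\log C\le\mathcal R_0+F.\qquad∎$$

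### B.3 The logits of the minimizer

*Proof of Theorem 1.* The clean draws of different classes have disjoint supports. Predicting the class for which an input is a clean draw gives
$$\beta\le C^{-2}+\delta+\alpha(L+1)M/C=O(w^3/C).$$
By Lemma 1, the minimizer $f^*$ exists, is unique up to shifts, and is invariant under permutations of rows and of columns. Lemma 3 and (2) give $\mathcal R(f^*)\le\mathcal R_0+F=O(w^3/C)$. From now on, $z$, $\ell$, and $\xi_\omega$ refer to $f^*$.

In a set of type (b), exchanging the rows and the columns of two grid points leaves the multiset of inputs unchanged. The $n$ rows therefore have equal logits, so $\ell\ge\log n$. Subtracting $\mathcal R_0$ from $\mathcal R(f^*)\le\mathcal R_0+F$ gives
$$\mathbb E[\ell;\text{ not of type (b) or (c)}]+\sum_\omega\pi_\omega\big(\varphi(\xi_\omega)-\varphi(-2\lambda)\big)\le F,\tag{4}$$
where every term is nonnegative.

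Consider an event of probability $\pi$ that is disjoint from types (b) and (c). Suppose that on this event $z_y-z_u$ equals a fixed number $\mu$ for some class $u\ne y$. Then (4) gives $\pi\log(1+e^{-\mu})\le F$. Consequently,
$$\mu\ge-F/\pi\quad\text{always},\qquad\qquad \mu\ge\log\frac{\pi}{2F}\quad\text{if }\pi\ge F.\tag{5}$$
The second bound uses $e^x-1\le2x$ on $[0,1]$. Note that $F=C^{-2+o(1)}$.

By symmetry, after a shift, the logits of a grid point $g_{c,m}$ take the following values, which do not depend on $c$ or $m$.

| Class | $c$ | $c'\ne c$ | $(m,j)$ | $(m',j)$, $m'\ne m$ |
|---|---|---|---|---|
| Logit | $t$ | $0$ | $a_j$ | $v_j$ |

Call a set *plain* if it has no stray draw, row clash, or repeat, and all its odd members are clean grid points. Given the pair class and which pair members are noisy, a set is plain with probability $1-o(1)$.

**Step 1: The row logit is small.** Plain sets with a clean pair from a row class have probability $1-o(1)$. In them $z_y=2t$, an unused row has logit $0$, and class $(m,j)$ in an unused column has logit $(k+2)v_j$. By (5),
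$$t\ge0,\qquad (k+2)v_j\le2t\quad\text{for all }j.\tag{6}$$
Plain sets of type (a) have probability $(1-o(1))\delta^2$. In them $z_y=0$, while the row of any member has logit $t$. By (5),
$$t\le15\log C.\tag{7}$$

**Step 2: The logits $v_j$ decrease along a chain.** Fix $i<L$ and put $V=v_i-v_{i+1}$. Let $A$ and $B$ be the values of $f^*(x)_{(m,i)}-f^*(x)_{(m,i+1)}$ at $x=o_{m,i}$ and at $x=o_{m,i+1}$, respectively. Neither depends on $m$. We use three families of sets, each ranging over all $m$.

First, take plain sets with pair $\{o_{m,i},o_{m,i+1}\}$, whose label is $(m,i)$. Their probability is $\Theta(\alpha M/C)=C^{-1+o(1)}$. Comparing the label with $(m,i+1)$ in (5) gives
$$A+B+kV\ge(1-o(1))\log C.\tag{8}$$

Second, take sets of type (e) with pair class $(m,i+1)$, first odd class $(m,i)$, and grid points as the remaining odd members. Their probability is $\Theta(M/C^2)=C^{-1+o(1)}$. Comparing the label with $(m,i)$ in (5) gives
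$$-A-2B-(k-1)V\ge(1-o(1))\log C.\tag{9}$$

Third, take the configurations of type (c) with pair $(o_{m,i+1},o_{m,i+1})$ whose odd members are clean grid points. They all have $\xi_\omega=2B+kV$, and their weights $\pi_\omega$ sum to $\Theta(1/w)$. By (2) and (4),
$$-(2B+kV)\le2\lambda+2+O(wF/\alpha^2).$$
Since $wF/\alpha^2=14(\log C)/w$, this gives
$$B+\tfrac k2V\ge-(1+o(1))\log C.\tag{10}$$

Adding (8), (9), and (10) eliminates $A$ and $B$, and leaves $(1+k/2)V\ge(1-o(1))\log C$. Since $k/(k+2)\ge1/3$,
$$\tfrac k2(v_i-v_{i+1})\ge\big(\tfrac13-o(1)\big)\log C\qquad(0\le i<L).\tag{11}$$

**Step 3: The last class takes over its column.** Take plain sets with pair class $(m,L)$ and two noisy pair members. Their probability is $\pi=\Theta(\alpha^2/w)$, so $F/\pi=o(\log C)$. In them class $(m,j)$ has logit $2a_j+kv_j$, and the row of any member has logit $t$. By (5),
$$2a_L+kv_L\ge t-o(\log C),\qquad 2a_L+kv_L\ge2a_j+kv_j-o(\log C)\quad(j<L).\tag{12}$$
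By (6), $kv_0\le2t$. The first inequality of (12), together with (11) and (7), gives
$$a_L-t\ \ge\ -\tfrac t2-\tfrac k2v_0+\tfrac k2(v_0-v_L)-o(\log C)\ \ge\ \big(-\tfrac{45}{2}+\tfrac{80}{3}-o(1)\big)\log C\ \ge\ 3\log C.$$
The second inequality of (12), together with (11), gives
$$a_L-a_j\ge\big(\tfrac13-o(1)\big)\log C\qquad(j<L).$$
By (6), every logit of a grid point other than $a_0,\dots,a_L$ is at most $t$. Hence each row class receives probability at most $C^{-3}$. All classes other than $(m,L)$ together receive at most $C\cdot C^{-3}+LC^{-1/3+o(1)}\le C^{-1/4}$.

**Step 4: Test performance.** With probability $1-O(1/w)$, a test example is a grid point whose label is a row class. On this event $\hat Y\ne Y$, $\hat c\ge1-C^{-1/4}$, and $-\log\hat p_Y\ge3\log C$. This gives the bound on the error, and (1) gives the bound on ECE. Finally, $H(\hat p)\le\log C$, so $\operatorname{RC}(f^*)\ge(2-o(1))\log C\ge\log C$. ∎

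## C Proof of Theorem 2

Put $\kappa=C\beta$. We may assume that $\kappa$ is below a small absolute constant, at most $1/2$, since otherwise the theorem is trivial.

Let $h$ be a Bayes classifier, and define
$$q_{uj}=P_u(h(X)=j),\qquad \rho_j=(1-q_{jj})+\sum_{u\ne j}q_{uj}.$$
Then $\sum_j\rho_j=2\kappa$, and $q_{jj}\ge1/2$ for every $j$. Let $Q_j$ be $P_j$ conditioned on $h(X)=j$, and write $p=\operatorname{softmax}(z)$.

Let $r_j$ be the expectation of $1-p_j$ over sets with pair class $j$, when each member is drawn from $Q_{y_i}$ instead of $P_{y_i}$. Let $r_{jd}$ be the same expectation given $y_3=d$. Thus $r_j$ is the average of $r_{jd}$ over $d\ne j$.

The first lemma shows that the set error on these members is much smaller than the noise.

**Lemma 4.** *For every minimizer $f$ and every class $j$, we have $r_j=O(\rho_j^2+\rho_j/C)$.*

*Proof.* Let $n_j$ be the number of members with $h(x_i)=j$. Adding $\theta\big(\mathbf 1[h(x)=j]-\frac1{k+2}\big)$ to $f(x)_j$ for every $x$ changes $z_j$ by $\theta(n_j-1)$. The derivative of the risk at $\theta=0$ vanishes, so
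$$\mathbb E\big[(n_j-1)(\mathbf 1[y=j]-p_j)\big]=0.\tag{13}$$
The integrand is at least $1-p_j$ when $y=j$ and $n_j\ge2$. It can be negative only when $y=j$ and $n_j=0$, or when $y\ne j$ and $n_j\ge2$. Therefore
$$\mathbb E[1-p_j;\ y=j,\ n_j\ge2]\le\Pr(y=j,\ n_j=0)+(k+1)\Pr(y\ne j,\ n_j\ge2).$$

The first probability on the right is at most $\rho_j^2/C$. For the second, take a union bound over pairs of positions. The two pair positions contribute at most $C^{-1}\sum_{u\ne j}q_{uj}^2\le\rho_j^2/C$. Any other two positions carry a uniform ordered pair of distinct classes, so they contribute at most
$$\frac1{C(C-1)}\sum_{u\ne u'}q_{uj}q_{u'j}\le\frac{2\rho_j+\rho_j^2}{C(C-1)}=O(\rho_j/C^2).$$

On the left, restrict to sets with $h(x_i)=y_i$ for all $i$. Since every $q_{uu}\ge1/2$, the left side is at least $2^{-(k+2)}r_j/C$. ∎

The second lemma passes from sets to single examples. For $c\ne d$, put $D(x)=f(x)_c-f(x)_d$ and $\epsilon_{cd}=\mathbb E_{Q_c}\,\sigma(-D)$.

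**Lemma 5.** *Let $k=1$, or let $k=2$, $C\ge4$, and $r_d\le1/6$. Then $\epsilon_{cd}^2\le4(r_{cd}+r_{dc})$.*

*Proof.* We use the inequalities
$$1-p_c\ge\sigma(z_d-z_c),\qquad 1-p_d\ge\sigma(z_c-z_d),\qquad \sigma(a+b)\ge\sigma(a)\sigma(b).$$
Let $U$, $V$, and $W_e$ be independent values of $D$ under $Q_c$, $Q_d$, and $Q_e$, respectively. Then $\epsilon_{cd}=\mathbb E\sigma(-U)$ and $\epsilon_{dc}=\mathbb E\sigma(V)$.

**Case $k=1$.** Put $\gamma=\mathbb E\sigma(-U-V)$. Splitting the sum over the three independent members gives
$$r_{cd}\ge\epsilon_{cd}\,\gamma,\qquad r_{dc}\ge\epsilon_{dc}(1-\gamma),\qquad r_{cd}\ge\epsilon_{cd}^2(1-\epsilon_{dc}).$$
If $\gamma\ge1/2$, the first inequality gives $\epsilon_{cd}^2\le\epsilon_{cd}\le2r_{cd}$. Otherwise the second gives $\epsilon_{dc}\le2r_{dc}$, and then the third gives $\epsilon_{cd}^2\le r_{cd}+2r_{dc}$.

**Case $k=2$.** For $e\notin\{c,d\}$, put $\gamma_e=\mathbb E\sigma(-V-W_e)$, and let $\gamma$ be the average of these numbers. Sets with classes $(c,c,d,e)$ give $r_{cd}\ge\epsilon_{cd}^2\,\gamma$.

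Sets with classes $(d,d,e,e')$, where $e,e'\ne c$, have
$$\mathbb E[1-p_d]\ge(1-\gamma_e)(1-\gamma_{e'})\ge1-\gamma_e-\gamma_{e'}.$$
Given pair class $d$, the odd classes avoid $c$ with probability $(C-3)/(C-1)\ge1/3$. Hence $3r_d\ge1-2\gamma$, so $\gamma\ge1/4$ and $\epsilon_{cd}^2\le4r_{cd}$. ∎

*Proof of Theorem 2.* By Lemma 4, every $r_d$ is $O(\kappa)$, so Lemma 5 applies when $\kappa$ is small enough. Lemma 4 and the Cauchy–Schwarz inequality also give
$$\sum_j\sqrt{r_j}=O\Big(\sum_j\rho_j+\sum_j\sqrt{\rho_j/C}\Big)=O(\kappa+\sqrt\kappa)=O(\sqrt\kappa).$$
For any input $x$, we have $1-\operatorname{softmax}(f(x))_c\le\sum_{d\ne c}\sigma(f(x)_d-f(x)_c)$. Test examples with $h(X)\ne Y$ have total probability $\beta$. By Lemma 5 and the concavity of the square root,
$$\mathbb E[1-\hat p_Y]\ \le\ \beta+\frac1C\sum_{c\ne d}\epsilon_{cd}\ \le\ \beta+\frac4C\sum_{c\ne d}\sqrt{r_{cd}}\ \le\ \beta+4\sum_c\sqrt{r_c}\ =\ O(\sqrt\kappa).$$
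Both bounds now follow from (1).

Finally, for a fixed problem, $\mathcal R$ is bounded below and has a bounded Hessian. Its gradient therefore tends to zero along every minimizing sequence. Along such a sequence, (13) holds up to $o(1)$, and the same argument bounds the limit superior. ∎
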